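# Onset of Oscillations and Loss of Insensitivity in Two-Speed Clusters of Shared Servers with Constant Job Lengths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mukhopadhyay, Karthik and Mazumdar introduced two assignment schemes that sample servers from every cluster of a heterogeneous processor sharing system. They found the large-system equilibrium for exponential job lengths and argued that it is insensitive to the job length distribution. We ask whether these schemes can make the servers fall into step.

We take constant job lengths and two speeds, and sample one fast and $d$ slow servers. The total load is small, while the slow cluster is small and nearly saturated. For all but countably many speed ratios we find a critical value of a gain parameter, explicit to leading order in the load. Below it, for large $d$, the stationary occupancies converge exactly to the equilibrium of the exponential model. On an interval above it, as the system size and then $d$ tend to infinity, the rescaled number of busy slow servers converges to a periodic function with a uniformly random phase. There the servers stay correlated, and the mean sojourn time is above its insensitive value for speed ratios less than 2 and below it for ratios greater than 2.

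## 1. Introduction

A large pool of processor sharing (PS) servers is split into a fast and a slow cluster. Each job inspects some servers in both and joins the best one. Arrivals are Poisson, the dispatcher's information is current, and there is no common clock. We show that the servers can nevertheless develop a common rhythm, and we locate the point at which it begins.

### 1.1. Motivation

The schemes of [7] were analyzed for exponential job lengths. Footnote 1 and Remark 5.1 of that paper argue that the equilibrium is the same for other distributions, and its Table 1 tests this on constant lengths. A single PS queue with occupancy-dependent Poisson arrivals is indeed insensitive. Whether the whole system settles at the corresponding equilibrium is a separate question.

Sampling from every cluster creates a delayed feedback loop. Let a job take time $1$ at a slow server and time $\theta<1$ at a fast one. Suppose unusually many slow servers finish together. Fewer jobs are then forced onto busy fast servers. About $\theta$ later more fast servers are idle, so fewer jobs reach the slow cluster, and the slow servers finishing at that moment wait longer for their next job. If $\theta>1/2$, this delay moves them towards the next completion time of the original group, which therefore grows. The randomness of the idle times works against this bunching.

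### 1.2. Related literature

For identical servers, Bramson, Lu and Prabhakar [2] derived insensitivity under PS from an ansatz of asymptotic independence. In [3] they proved the ansatz for shortest-queue routing at sufficiently small arrival rates, and under FCFS with decreasing hazard rates. The mean field of PS servers with general job lengths, and the insensitivity of its fixed point, were obtained in [13]. Global attraction has been proved by monotonicity for hyperexponential lengths, under FCFS in [12] and, with two phases, under PS in [6].

It is known that a limit cycle of a mean field can invalidate a fixed point approximation [1]. Oscillations occur in certain closed networks at high load [11] and in fluid models with delayed information [9]. Our network is open and lightly loaded, and uses current information. We determine its stationary law on both sides of the onset of oscillation.

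The proofs borrow Popov's frequency-domain method [10], Oleinik's one-sided estimate [8], and the comparison of entry and exit costs of Freidlin and Wentzell [5].

### 1.3. Main results

In the regime of Section 2.2, for all but countably many speed ratios and for both schemes of [7], Theorem 2.1 gives the following.

- There is a critical gain $g_c$, whose light-load asymptotics is an explicit trigonometric function of the speed ratio.
- For every $g<g_c$ and all large $d$, insensitivity and asymptotic independence hold exactly for constant job lengths.
- For $g$ in an interval above $g_c$ and all large $d$, both fail. We identify the limiting stationary process and the leading correction to the mean sojourn time.

At speed ratio 2 there is no transition on this scale. We do not determine the stationary law far above $g_c$.

### 1.4. Organization

Section 2 gives the model and the theorem. Section 3 constructs and bounds the stationary regime. Section 4 derives and studies a limiting delay equation, and Section 5 proves the theorem. Section 6 gives examples and Section 7 concludes. Two longer proofs are in the appendices.

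## 2. Model and notations

### 2.1. The schemes

There are $N_1=\gamma_1N$ slow PS servers of capacity $C_1=1$ and $N_2=\gamma_2N$ fast ones of capacity $C_2=1/\theta$, where $0<\theta<1$. Jobs of length $1$ arrive at Poisson rate $N\lambda$. Each job samples one fast server and $d$ slow servers uniformly, with or without replacement.

Let $q_f$ be the occupancy of the sampled fast server and $q_s$ the least sampled slow occupancy. The job joins the fast server if $q_f\le q_s$ (Scheme 1) or if $\theta q_f\le q_s$ (Scheme 2). Otherwise it joins a least occupied sampled slow server, chosen uniformly. These are the schemes of [7] with $M=2$, $d_1=d$ and $d_2=1$.

Let $x_k(t)$ and $b_k(t)$ be the fractions of slow and fast servers with at least $k$ jobs. Write $x=x_1$, $b=b_1$, $a=\lambda/\gamma_2$ and $\sigma=\lambda/\gamma_1$. Up to errors that vanish as $N\to\infty$, a server with $q$ jobs receives jobs at rate

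$$\lambda^{(1)}_q=\sigma b_{q'}\sum_{i=0}^{d-1}x_q^ix_{q+1}^{d-1-i},\qquad \lambda^{(2)}_q=a\,x_{q''}^d. \tag{2.1}$$

Here $(q',q'')=(q+1,q)$ under Scheme 1, and $(q',q'')=(\lfloor q/\theta\rfloor+1,\lceil\theta q\rceil)$ under Scheme 2.

By [7, Theorem 4.2], at subcritical load there are summable tails $(x_k^*,b_k^*)$ whose point probabilities satisfy $C_j\pi^{(j)}_{q+1}=\lambda^{(j)}_q\pi^{(j)}_q$, with the rates (2.1) evaluated at these tails. This is the equilibrium for exponential lengths. Its mean sojourn time is
$$\bar T=\lambda^{-1}\sum_{k\ge1}(\gamma_1x_k^*+\gamma_2b_k^*).$$
We write $\bar T_N$ for the stationary mean sojourn time with constant lengths.

### 2.2. The scaling and the main theorem

Fix a small $a>0$. The total load is less than $a\theta$. If fast servers accepted jobs only when idle, their busy fraction would be $\bar b=a\theta/(1+a\theta)$, and the load offered to the slow cluster would be $\varrho=\sigma\bar b$. Fix a *gain* $g>0$ and let $\gamma_1$ depend on $d$ so that

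$$\varrho=1-\frac{\log(d/g)-g(1-\bar b)}{d}+o(1/d). \tag{2.2}$$

Thus $\gamma_1/\gamma_2\to a\bar b$. Lemma 3.2 shows that $g=\lim d(x^*)^d$. Define

$$y(t)=d\,(x(t)-1)+\log(d/g),\qquad \beta_k=-\frac{\sin^2(\pi k\theta)\sin(2\pi k\theta)}{\pi^3k^3\theta}\quad(k\ge1).$$

**Definition 2.1.** The number $\theta$ is *regular* if $(\beta_k)$ has a positive maximum, attained at a single index $k_*$.

The maximum is positive whenever $\theta\ne1/2$, because some multiple of $\theta$ lies in $(1/2,1)$. Each equation $\beta_k=\beta_l$ with $k\neq l$ has finitely many solutions in $(0,1)$. Hence all but countably many $\theta$ are regular.

**Theorem 2.1.** *Let $\theta$ be regular and $a$ sufficiently small. There are $g_+>g_c>0$, with*
$$\lim_{a\to0}a\,g_c=1/\beta_{k_*},$$
*such that the following hold in stationarity, under (2.2) and either scheme.*

*(i) Let $0<g<g_c$ and fix $d$ sufficiently large. As $N\to\infty$, $x_k\to x_k^*$ and $b_k\to b_k^*$ in probability for every $k$. The occupancies of any fixed set of servers become independent, and $\bar T_N\to\bar T$.*

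*(ii) Let $g_c<g<g_+$. There is a nonconstant periodic function $y_g$ such that, as $N\to\infty$ and then $d\to\infty$,*
$$y(\cdot)\Rightarrow y_g(\cdot+U)$$
*locally uniformly, where $U$ is uniform over a period. The covariance of the busy indicators of two slow servers, multiplied by $d^2$, tends to $\operatorname{Var}y_g(U)>0$. Moreover,*
$$d(\bar T_N-\bar T)\to g\bar b\,\big(2\theta-1+(1-\theta)\bar b\big)\,\bar w,\qquad \bar w=\mathbb Ee^{y_g(U)}-1>0. \tag{2.3}$$

*If instead $\theta=1/2$, then for each $K$ and all sufficiently small $a$, conclusion (i) holds for $0<g\le K/a$.*

An iterated limit means that $\lim_d\limsup_N$ of the relevant distance is zero.

### 2.3. Notations

We use one letter for a convolution kernel and its Laplace transform. Let $H_\tau$ be the indicator of $[0,\tau]$, so that $H_\tau(z)=(1-e^{-\tau z})/z$. Put

$$F_0=\frac{H_\theta^2}{\theta},\quad F=\frac{aF_0}{1+aH_\theta},\quad G=\frac{F}{1-F},\quad H=H_1(1-F),\quad X=1+gH.$$

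The kernel $F_0$ is a triangle. Therefore $F$, $G$ and their first two time derivatives are measures of total mass $O(a)$. With $\omega_k=2\pi k$, we have $\operatorname{Im}F_0(i\omega_k)=\omega_k\beta_k/2$.

We also set
$$f=\frac{d\sigma}{g}(b-\bar b)-\bar b,\qquad v=(y,f),\qquad w=e^y-1.$$
For a stationary process $Z$ depending on $N$, let
$$[Z]=\inf\Big\{c:\ \mathbb P\big(\textstyle\sup_{[0,1]}|Z|>c\big)\to0\text{ as }N\to\infty\Big\}.$$
This seminorm is unchanged if $[0,1]$ is replaced by any longer bounded interval.

## 3. Stability analysis

For later use, allow the arrival rate to be $N\lambda\phi(t)$, where $\phi=1+h/d$ and $0\le h\le1$ is deterministic. Unless stated otherwise, $h=0$.

For $t\in(n-1,n]$ with $n$ an integer, let $L_i(t)$ be the largest $l\ge0$ such that fast server $i$ is sampled at least $l$ times in $[n-3l,n]$. These variables are independent over $i$, and $\mathbb P(L_i=l)\le(6al)^l/l!\le(17a)^l$. Put $\Lambda_J=N_2^{-1}\sum_iL_i\mathbf 1\{L_i\ge J\}$. Then

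$$\mathbb E\Lambda_J\le\mathbb E\big[L_i^2;\,L_i\ge J\big]\le C(40a)^J. \tag{3.1}$$

**Lemma 3.1.** *Start the system empty at any time before $t$.*

*(a) If the current busy period of fast server $i$ has had $l$ arrivals, then it began in $(t-l,t]$, and $l\le L_i(t)$.*

*(b) Suppose the last job to join a currently busy slow server found $k\ge1$ jobs there and sampled fast server $i$. Then $k+1\le L_i(t)$, and the job arrived in $(t-L_i(t),t]$. At most $L_i(t)$ slow servers are associated with $i$ in this way.*

*Proof.* Part (a) is work conservation. In (b), the job arrived after $t-k-1$. Under both schemes, server $i$ then held at least $k+1$ jobs, so its busy period had had $l\ge k+1$ arrivals. These all lie in $[t-2l,t]$, so $l\le L_i(t)$. By maximality, $i$ is sampled at most $L_i(t)$ times in $(t-L_i(t),t]$. ∎

In particular, the system is empty whenever every $L_i$ vanishes. This event has positive probability, so by ergodicity it occurs at arbitrarily negative times. Starting from such times defines the stationary regime as a function of the past input.

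Let $s(t)\le x(t)^d$ be the probability that all sampled slow servers are busy, so that $s=x^d+O(d^2/N_1)$. Let $m(t)$ be the fraction of fast servers whose current busy period has had at least two arrivals. We use the following counting measures, each divided by the size of its cluster.

| Measure | Arrivals counted | Intensity |
|---|---|---|
| $A_1$ | to idle slow servers | $\phi\sigma b(1-s)$ |
| $A_2$ | to busy slow servers | at most $\phi\sigma sm$ |
| $B_1$ | first of a fast busy period | $\phi a(1-b)$ |
| $B_2$ | second of a fast busy period | $\phi as(b-m)$ |
| $B_3$ | third of a fast busy period | at most $\phi asm$ |

Let $R$ be the part of $B_1$ that starts busy periods with at least two jobs. Sorting busy periods by age gives

$$x(t)=A_1(t-1,t]+e_1(t),\qquad b(t)=B_1(t-\theta,t]+R(t-2\theta,t-\theta]+e_2(t), \tag{3.2}$$

where $e_1,e_2\ge0$ count the older ones. For every $J\ge2$, Lemma 3.1 gives

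$$m\le B_2(t-J,t]+\Lambda_J,\qquad e_2\le B_3(t-J,t]+\Lambda_J,\qquad \max(e_1,x_2)\le A_2(t-J,t]+\tfrac{\gamma_2}{\gamma_1}\Lambda_J, \tag{3.3}$$

$$b\le\Lambda_1,\qquad b_J\le\Lambda_J,\qquad x_J\le\tfrac{\gamma_2}{\gamma_1}\Lambda_J. \tag{3.4}$$

**Proposition 3.1.** *If $a$ is small, depending only on $\theta$, there is $C_0=C_0(\theta,a,g)$ such that $[v]\le C_0$ for all large $d$.*

*Proof.* In this proof $C$ depends only on $\theta$. We have $\sigma\le C/a$, $\gamma_2/\gamma_1\le C/a^2$ and $[b]\le Ca$. Compensated counting processes vanish locally uniformly as $N\to\infty$.

Let $\bar s=[H_1*s]$ and take $J=4+\lceil\log(1/\bar s)\rceil$; if $\bar s=0$, let $J\to\infty$. Then $[\Lambda_J]\le Ca^4\bar s$ and $J^2\bar s\le C$. From (3.3) we obtain successively
$$[m]\le Ca^2J\bar s,\qquad [e_2]\le Ca^3\bar s,\qquad [e_1]\le Ca\bar s.$$
The $R$ term in (3.2) is at most $B_2(t-2,t]$, whose seminorm is at most $Ca^2\bar s$. Since $\bar b=a\theta(1-\bar b)$, equation (3.2) yields

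$$[b-\bar b]\le Ca^2\bar s,\qquad [x-\varrho+\varrho H_1*s]\le Ca\bar s. \tag{3.5}$$

Whenever $s(t)\ge1/d$ we have $x(t)\ge1-(\log d)/d$, so $\varrho-x(t)\le C'/d$ with $C'=C'(g)$. Splitting a unit interval at the last such time gives $\bar s\le(2C'+1)/d+Ca\bar s$. Thus $\bar s=O(1/d)$, and (3.5) completes the proof. ∎

**Lemma 3.2.** *At the equilibrium, $v^*\to0$ as $d\to\infty$. Also $b_2^*=a\theta\bar bg/d+o(1/d)$ and $\sum_{k\ge2}(x_k^*+b_{k+1}^*)=O(d^{-2})$.*

*Proof.* Put $s^*=(x^*)^d$. The balance equations give, for $k\ge1$,
$$b^*=a\theta(1-b^*)+b_2^*,\qquad x^*=\sigma b^*(1-s^*)+x_2^*,$$
$$a\theta s^*(b^*-b_2^*)\le b_2^*,\qquad b^*_{k+1}\le a\theta s^*b_k^*,\qquad x^*_{k+1}\le\sigma s^*b^*_{k+1}.$$
Hence $x^*=\varrho-(\varrho+O(a))s^*$, and $s^*=O(1/d)$ as above. Substitution gives
$$f^*=\bar bw^*+o(1),\qquad y^*=-g(1-\bar b)w^*+o(1).$$
Since $y^*$ and $w^*$ have the same sign, both tend to zero. The other claims follow from the displayed inequalities. ∎

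## 4. Mean field analysis

### 4.1. Convergence to a delay equation

The limiting system is

$$y=gH_1*(f-w)+H_1*h,\qquad f=-aH_\theta*f+aF_0*w+\frac{H_\theta*h}{g\theta}. \tag{4.1}$$

For $h=0$, its bounded solutions on $\mathbb R$ are given by $f=F*w$ and

$$y=-gH*(e^y-1). \tag{4.2}$$

Let $\xi(t)$ be the left side of (4.1) minus the right side, evaluated on the $N$-server process. From now on $J=\lceil3\log d\rceil$.

**Proposition 4.1.** *Fix $a,g,C_*$ and $\varepsilon>0$. There is $c>0$ with the following property for all large $d$, all $N$ large given $d$, every $h$ and every integer $n$. Outside an event of probability at most $e^{-cN/d^2}$, we have $|\xi(t)|\le\varepsilon$ at every $t\in(n-1,n]$ such that $|v|\le C_*$ on $[t-2J-2,t)$.*

*Proof.* See Appendix A. ∎

The kernels in (4.1) have bounded variation, so $v-\xi$ is uniformly Lipschitz while $v$ is bounded. By Propositions 3.1 and 4.1, $v$ is therefore tight in the iterated limit. Every limit point is a stationary process whose paths are bounded solutions of (4.1) with $h=0$.

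### 4.2. Properties of the delay equation

Put $\kappa=ag$ and assume $\kappa\le\kappa_1$. For regular $\theta$, fix $\kappa_1>1/\beta_{k_*}$ with $\sup_{k\ne k_*}\kappa_1\beta_k<1$. For $\theta=1/2$, take $\kappa_1=K$ and set $g_c=\infty$. In this subsection and in Appendix B, $a$ is small and constants depend only on $\theta$ and $\kappa_1$.

**Proposition 4.2.** *There is $g_c$ such that $X$ has no zero in $\operatorname{Re}z\ge0$ for $g<g_c$. If $\theta$ is regular, then $ag_c\to1/\beta_{k_*}$. In that case, at $g_c$ the only zeros in this half-plane are a simple pair $\pm i\omega_c$, and they cross the axis with $\operatorname{Re}z'(g_c)>0$.*

*Proof.* A zero of $X$ satisfies

$$e^{-z}=1+z(1+G(z))/g. \tag{4.3}$$

If $\operatorname{Re}z\ge0$, taking moduli gives $|z||1+G|^2\le2g|G|\le C\kappa$. Also $\operatorname{Re}H>0$ on the right half of the unit disc. So there are no such zeros when $\kappa$ is below a small constant $\kappa_0$.

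For $\kappa\in[\kappa_0,\kappa_1]$ these zeros are bounded. As $a\to0$ they approach the simple zeros $\pm i\omega_k$ of $H_1$. The implicit function theorem gives one zero $z_k(a,\kappa)$ near each $i\omega_k$, analytic in both parameters. Taking logarithms in (4.3),

$$z_k=i\omega_k(1-1/g)+O(a^2),\qquad \operatorname{Re}z_k=\frac{\omega_k^2}{2g^2}(\kappa\beta_k-1)+O(a^3). \tag{4.4}$$

These expansions may be differentiated in $\kappa$, and all the claims follow. ∎

The next result shows that the linear threshold is also the global one.

**Theorem 4.1.** *If $g\le g_c$, every stationary process whose paths are bounded solutions of (4.2) is zero.*

*Proof.* See Appendix B. ∎

Write (4.1) with $h=0$ as $v=\mathcal K*\Gamma(v)$, where $\Gamma(v)=(w,f)$ and $\mathcal K$ is supported in $[0,2]$. Its bounded solutions on $\mathbb R$ are those of the retarded equation

$$\dot v=-v+(\mathcal K'+\mathcal K)*\Gamma(v), \tag{4.5}$$

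whose characteristic determinant is $(1+z)^2(1+aH_\theta)X$. The state $v_t$ is the restriction of $v$ to $[t-2,t]$, with the supremum norm.

We use the Hopf theorem together with attraction to the center manifold [4, Chapters VIII–X], in the following form. At a crossing as in Proposition 4.2, a smooth branch of periodic orbits of amplitude $A$ bifurcates, with $g=g_c+\mu_2A^2+o(A^2)$. If $\mu_2>0$, there is a neighborhood $\mathcal U$ of $0$, independent of $g$, such that the following hold for $g$ slightly above $g_c$.

- The periodic orbit $\mathcal O$ is asymptotically stable.
- Solutions starting in $\mathcal U$ stay in the unit ball. They tend to $\mathcal O$ unless they lie on the local stable manifold of $0$.
- Solutions on that manifold tend to $0$ and are bounded by a constant times their initial norm.

**Proposition 4.3.** *(i) If $g<g_c$, the only bounded solution of (4.2) on $\mathbb R$ is zero.*

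*(ii) If $\theta$ is regular, then $\mu_2>0$. There is $g_+>g_c$ such that, for $g_c<g<g_+$, every stationary law on bounded solutions is a mixture of the zero solution and $\mathcal O$ with uniform phase.*

*Proof.* (i) The backward limit set of a bounded solution carries an invariant measure, so it contains $0$ by Theorem 4.1. Since $0$ is stable, the solution vanishes.

(ii) Insert $y=A(e^{i\omega t}+e^{-i\omega t})+O(A^2)$ into (4.2). To second order, the constant term of $y$ is $(1/X(0)-1)A^2$, and the coefficient of $e^{2i\omega t}$ is $(1/X(2i\omega_c)-1)A^2/2$. The first harmonic then gives
$$1+g(1+\nu A^2)H(i\omega)=o(A^2),\qquad \nu=\frac1{2X(2i\omega_c)}+\frac1{X(0)}-1.$$
Hence $\mu_2\operatorname{Re}z'(g_c)=-\operatorname{Re}(\nu g_cz'(g_c))$.

Write $k=k_*$. Squaring (4.3) gives, at $z=i\omega_c$,
$$X(2z)=1-(1+G(z))\Big(1+\frac{z(1+G(z))}{2g_c}\Big)(1-F(2z)).$$
Therefore
$$X(2i\omega_c)=a\Big(F_0(2i\omega_k)-F_0(i\omega_k)-\frac{i\omega_k\beta_k}2\Big)+O(a^2).$$
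Its imaginary part is $-a\omega_k(\beta_k-\beta_{2k})+O(a^2)$, and $\beta_k>\beta_{2k}$. By (4.4), $g_cz'(g_c)=i\omega_k/g_c+O(a^2)$. So $\operatorname{Re}(\nu g_cz')$ has a negative limit as $a\to0$, and $\mu_2>0$.

Suppose other ergodic laws existed along $g_n\downarrow g_c$. By Lemma B.1 their paths are uniformly bounded, hence uniformly Lipschitz. By Theorem 4.1 these laws converge to zero, so they eventually charge $\mathcal U$. But the only recurrent points in $\mathcal U$ lie in $\{0\}\cup\mathcal O$, a contradiction. ∎

Let $y_g$ be the first component of the periodic solution. Its amplitude is of order $\sqrt{g-g_c}$. Its period tends to $1/k_*$ as $g\downarrow g_c$ and then $a\to0$.

## 5. The stationary distribution

In this section constants may depend on $a$ and $g$, and $o(1)$ refers to $d\to\infty$.

### 5.1. Below the threshold

*Proof of Theorem 2.1(i), including the case $\theta=1/2$.* First, $[v]=o(1)$. Otherwise Propositions 3.1 and 4.1 would supply paths that are uniformly bounded on growing intervals, have residuals tending to zero, and are not small on $[0,1]$. A limit of these paths contradicts Proposition 4.3(i). By (3.3), also $[m]+[x_2]=o(1)$.

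It remains to make the approximation exact at fixed $d$. Let $\delta$ denote deviation from the equilibrium value, and put
$$\|Z\|=\limsup_N\mathbb E|Z(0)|,\qquad \Delta=\sup_k\big(\|\delta x_k\|+\|\delta b_k\|\big).$$

Fix a server type. For a vector $\zeta$ of residual job lengths, let $\zeta^+$ be $\zeta$ with a new job added. Run one server from $\zeta$ with the *equilibrium* arrival rates. Let $p_k(\zeta,\tau)$ be the probability that at time $\tau$ it has not yet emptied and holds at least $k$ jobs. By Lemma 3.2, the equilibrium rates of busy servers are $O(1/d)$. So $\int_0^\infty p_k(\zeta,\tau)\,d\tau\le2q$ when $\zeta$ has $q$ jobs.

A PS queue with occupancy-dependent Poisson arrivals has the same stationary occupancy law for all job length distributions with a given mean [14]. Let $\alpha$ be the intensity of $A_1$. The regenerative formula then gives $x_k^*=\alpha^*\int p_k(\emptyset^+,\tau)\,d\tau$.

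Apply Dynkin's formula to $N_1^{-1}\sum_ip_k(\zeta_i(t'),t-t')$ for $t'\le t$. This gives

$$\delta x_k(t)=\int_0^\infty\Big(\delta\alpha\;p_k(\emptyset^+,\tau)+\frac1{N_1}\sum_{i\text{ busy}}\delta\lambda^{(1)}_{q_i}\big(p_k(\zeta_i^+,\tau)-p_k(\zeta_i,\tau)\big)\Big)d\tau, \tag{5.1}$$

with all random quantities evaluated at $t-\tau$. The omitted martingale and sampling errors vanish in $L^1$ as $N\to\infty$. The same formula holds for $b_k$, using $B_1$ and the fast servers.

Let $\chi_q$ be the fraction of servers of the type considered that hold $q$ jobs. These servers contribute at most $C(q+1)[\chi_q]\,\|\delta\lambda_q\|$ to the norm of (5.1). By (3.1) and (3.4), $\sum_q(q+1)[\chi_q]\le C$, and the sum over $q$ may be interchanged with $\limsup_N$.

*Slow servers.* We have $\delta s=g\,\delta x+o(\Delta)$ in norm, so $\delta\alpha=\sigma\delta b-g\,\delta x+o(\Delta)$. Where $y$ is bounded and $b_2,x_2=o(1)$, all partial derivatives of $\lambda_q^{(1)}$ in (2.1) are $o(1)$, uniformly in $q\ge1$. In $L^1(d\tau)$ we have $p_1(\emptyset^+,\cdot)=H_1+o(1)$, and $p_k(\emptyset^+,\cdot)=o(1)$ for $k\ge2$. Thus
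$$\delta x=H_1*(\sigma\delta b-g\,\delta x)+o(\Delta),\qquad \sup_{k\ge2}\|\delta x_k\|=o(\Delta).$$

*Fast servers.* Here $\delta\alpha=-a\,\delta b$ and $\|\delta\lambda^{(2)}_q\|\le C\|\delta x\|+o(\Delta)$. For $q\ge2$ we have $\chi_q\le\min(m,\Lambda_q)$, so these servers contribute $o(\Delta)$.

For a single job with remaining service time $r$, the increment of $p_1$ is $\mathbf 1\{r\le\tau<r+\theta\}+o(1)$ in $L^1(d\tau)$. The intensity of $B_1$ is $\bar b/\theta+o(1)$, and $[m]=o(1)$. So, with probability tending to one, the normalized sum of these increments is $\bar bF_0+o(1)$ in $L^1(d\tau)$. Hence
$$\delta b=-aH_\theta*\delta b+a\bar bg\,F_0*\delta x+o(\Delta),\qquad \sup_k\|\delta b_k\|\le C\|\delta x\|+o(\Delta).$$

Since $\sigma\bar b\to1$, eliminating $\delta b$ gives $\|X*\delta x\|=o(\Delta)$. By Proposition 4.2 and Wiener's lemma, $X$ has a convolution inverse of finite mass. Therefore $\Delta\le o(1)\Delta$, and $\Delta=0$ for large $d$.

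Asymptotic independence follows from exchangeability within each type, as in [7, Proposition 4.4]. The bounds (3.1) and (3.4) give uniform integrability, so $\bar T_N\to\bar T$ by Little's law. ∎

### 5.2. Above the threshold

*Proof of the convergence in Theorem 2.1(ii).* Take a convergent sequence of systems with $d\to\infty$ and $N$ as large as required, in particular with $N/d^2\to\infty$. By Proposition 4.3, the limit is zero with some probability $p$, and is otherwise $\mathcal O$ with uniform phase. Suppose $p>0$. We show that reaching $\mathcal O$ from $0$ is then too likely compared with leaving it.

*Leaving the orbit.* Let $r_0=\operatorname{dist}(0,\mathcal O)/3$ and $C_*=C_0+2$. While $v$ is bounded and $|\xi|\le\varepsilon$, the function $v-\xi$ solves (4.5) up to an error $O(\varepsilon)$. Apply asymptotic stability and continuous dependence on successive intervals of fixed length. This gives $r_1,\varepsilon>0$ such that a path starting within $r_1$ of $\mathcal O$ stays within $r_0$ of it as long as $|\xi|\le\varepsilon$. Let $c$ be the constant of Proposition 4.1 for this $\varepsilon$.

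*Reaching the orbit.* Solve (4.1) with zero past and $h=\eta\mathbf 1_{[0,1]}$. The derivative of $y$ in $\eta$ at $\eta=0$ has Laplace transform
$$\frac{H_1^2}{X}\Big(1+\frac{H_\theta}{\theta(1+aH_\theta)}\Big).$$
At the unstable zero of $X$ we have $H_1\ne0$. The bracket is also nonzero there, because $|H_\theta(i\omega_{k_*})|<\theta$ and $a$ is small. So this derivative is unbounded in time.

It follows that for all small $\eta>0$ the solution misses the stable manifold of $0$, and hence tends to $\mathcal O$. Fix such an $\eta$ with $\lambda\eta^2<c/2$. Fix an integer $t_1$ at which the solution is within $r_1/2$ of $\mathcal O$. For a small $r_2<r_0$, define
$$\mathcal E=\big\{\,\|v_0\|_\infty<r_2,\quad |v|\le C_*\text{ on }[-2J-2,t_1],\quad \operatorname{dist}(v_{t_1},\mathcal O)<r_1\big\}.$$

Let $\mathbb Q$ be the law of the input with this $h$. It agrees with $\mathbb P$ before time $0$. Propositions 3.1 and 4.1 and continuous dependence give $\mathbb Q(\mathcal E)\ge p/2$ eventually. For Poisson processes, $\mathbb E(d\mathbb Q/d\mathbb P)^2=e^{N\lambda\eta^2/d^2}$. By the Cauchy–Schwarz inequality,

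$$\mathbb P(\mathcal E)\ge(p/2)^2e^{-N\lambda\eta^2/d^2}. \tag{5.2}$$

*Comparison.* Let $t_2=\lceil e^{cN/(2d^2)}\rceil$. Let $\mathcal B$ be the union of the exceptional events of Proposition 4.1 for $h=0$ and $1\le n\le t_2$. On $\mathcal E\setminus\mathcal B$, the state has norm less than $r_2$ at time $0$ and greater than $r_2$ throughout $[t_1,t_2]$. So the shifts of this event by the multiples of $t_1$ in $[0,t_2]$ are disjoint. By stationarity,
$$\mathbb P(\mathcal E)\le t_1/t_2+t_2e^{-cN/d^2}\le Ce^{-cN/(2d^2)}.$$
This contradicts (5.2), so $p=0$. ∎

At fixed $d$ the process $v$ is bounded deterministically, and $[v]\le C_0$. Hence the expectations of continuous functions of $v(0)$ converge as well. The covariance in the theorem is $\operatorname{Var}x+O(1/N)$, which proves the claim about it.

### 5.3. The mean sojourn time

*Proof of (2.3).* We have $[s]=O(1/d)$ and $[m]=O(J/d)$. So, as $N\to\infty$, the mean rates of $A_2$ and $B_3$ are $O(J/d^2)$. Consider the jobs beyond the first at slow servers, and the jobs in fast busy periods with three or more arrivals so far. By Lemma 3.1 and (3.1), their mean number per server is $O(J^3/d^2)$.

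Suppose a second job finds remaining service time $r$ at a fast server. Unless a third job arrives, the server holds two jobs for time $2r$. The normalized sum of $2r$ over the servers that can receive a second job is
$$\int_{-\theta}^02(\tau+\theta)B_1(d\tau)+O(m)=\theta\bar b+o(1).$$
Each of them receives one at rate $as$. Little's law and $\gamma_2a\bar b=\gamma_1\varrho$ now give
$$\lambda\bar T_N=\gamma_1\mathbb Ex+\gamma_2\mathbb Eb+\gamma_1\theta g\,\mathbb Ee^y/d+o(1/d).$$
By Lemma 3.2, the same formula with $v=0$ gives $\lambda\bar T$.

Averaging (4.1) over a period gives $\mathbb Ef\to\bar b\bar w$ and $\mathbb Ey\to-g(1-\bar b)\bar w$. Since $\gamma_2/\sigma=\gamma_1/a$ and $\gamma_1/\lambda\to\bar b$,
$$d(\bar T_N-\bar T)\to g\bar b\,\bar w\,\big(-(1-\bar b)+\bar b/a+\theta\big).$$
This is (2.3), because $\bar b/a=\theta(1-\bar b)$. Finally, $e^y-1>y$ for $y\ne0$. So $\bar w>-g(1-\bar b)\bar w$, and $\bar w>0$. ∎

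**Remark 5.1.** The convergence to $y_g(\cdot+U)$ uses only work conservation. It therefore holds, with the same limit, for FCFS servers. Processor sharing is needed only for part (i) and for (2.3).

## 6. Examples

The following values come directly from $\beta_k$. The last column compares the mean sojourn time with its insensitive value for $g_c<g<g_+$, small $a$ and large $d$.

| $C_2/C_1$ | Waves per slow service time, $k_*$ | $\lim ag_c$ | Mean sojourn time |
|---|---|---|---|
| $4/3$ | 1 | $3\pi^3/2$ | larger |
| $3/2$ | 1 | $16\pi^3/(9\sqrt3)$ | larger |
| $3$ | 2 | $64\pi^3/(9\sqrt3)$ | smaller |
| $9$ | 6 | $64\pi^3/\sqrt3$ | smaller |

The insensitivity test in [7] used speed ratio 2, the only ratio at which no $\beta_k$ is positive. It also used $d_1=d_2=2$, which lies outside our regime, so its results do not conflict with Theorem 2.1.

## 7. Conclusion

With constant job lengths, a lightly loaded fast cluster and a heavily sampled, nearly saturated slow cluster, the schemes of [7] undergo a phase transition at every regular speed ratio. Insensitivity is exact below the critical gain. Just above it, the stationary system follows a periodic orbit, and no increase in $N$ removes the resulting correlations.

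The effect on the mean sojourn time is of order $1/d$, and the proof gives no explicit values for $g_+$ or for the required $d$. The stationary regime for $g\ge g_+$ remains open, as does the question of whether oscillation can occur with $d_1=d_2=2$.

## Appendix A. Proof of Proposition 4.1

Fix $\varepsilon'>0$. We discard the events on which one of the following bounds fails.

1. The compensated increments of $A_1$ and $B_1$ within $[n-3,n]$ are at most $\varepsilon'/d$ in absolute value.
2. We have $\Lambda_J\le\varepsilon'/d$ on $[n-J-2,n]$.
3. For each of $A_2,B_2,B_3$ and each integer $n'\in[n-2J-3,n]$, the mass of every interval $(n',t]$ is at most twice its compensator plus $d^{-3/2}$.
4. For $t$ in a grid of mesh $d^{-2}$ in $[n-3,n]$, the mass $R(n-3,t]$ is within $\varepsilon'/d$ of
$$\int_{n-3}^tB_1(d\tau)\int_\tau^{\hat\tau}\phi as. \tag{A.1}$$
Here $\hat\tau$ is the earlier of $\tau+\theta$ and the second arrival of the busy period begun at $\tau$.

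Bounds 1 and 4 concern martingales with jumps $O(1/N)$ and total jump rate $O(N)$ over a bounded time. In bound 4, the martingale counts second arrivals to the busy periods begun in $(n-3,t]$. The exponential martingale inequality gives failure probabilities at most $Ce^{-c'N/d^2}$.

Bernstein's inequality and (3.1) give the same estimate for bound 2. For bound 3, if $B$ is a counting process with compensator $\tilde B$, then $\exp(B-(e-1)\tilde B)$ is a supermartingale. Each failure probability is therefore at most $\exp(-\min(N_1,N_2)d^{-3/2})$. A union bound over these $O(d^2)$ events gives the stated probability.

Both quantities in bound 4 are monotone in $t$. By bound 1, the estimate therefore extends to all $t$, with error $C\varepsilon'/d$.

Now suppose $|v|\le C_*$ on $[t-2J-2,t)$. On this interval $d\cdot s=ge^y+o(1)$ and $b-\bar b=O(1/d)$. From (3.3) and bounds 2 and 3, first $m=O(J/d)$ on $[t-J-1,t]$, and then
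$$e_1(t)+e_2(t)\le C\varepsilon'/d+o(1/d).$$

Consider the increment of (A.1) over $(t-2\theta,t-\theta]$. Replacing $\hat\tau$ by $\tau+\theta$ costs $O(1/d)B_2(t-2,t]=O(d^{-2})$. Replacing $B_1(d\tau)$ by $(\bar b/\theta)\,d\tau$ costs $O(d^{-2})$, by bound 1 and integration by parts. Thus, up to errors $C\varepsilon'/d+o(1/d)$, equation (3.2) becomes
$$x=\varrho+\frac1dH_1*\big(h+g(f+\bar b)-ge^y\big),$$
$$b-\bar b=-aH_\theta*(b-\bar b)+\frac{\bar b}{\theta d}H_\theta*h+\frac{a\bar bg}{d}F_0*e^y.$$
Using (2.2) and $\sigma\bar b\to1$, this is (4.1) with error $C\varepsilon'+o(1)$. Choose $\varepsilon'$ small. ∎

## Appendix B. Proof of Theorem 4.1

**Lemma B.1.** *Every bounded solution of (4.2) on $\mathbb R$ satisfies $e^y\le C$. If $\kappa\ge\kappa_0$ for a fixed $\kappa_0>0$, then $|w|\le\epsilon:=C\sqrt{a\log(1/a)}$.*

*Proof.* Put $u=e^y$ and $S=\sup H_1*u$. Where $y\ge0$, equation (4.2) gives $H_1*u\le1+Ca(S+1)$. Splitting a unit interval at the last such time gives $S\le2+Ca(S+1)$. So $S\le3$ and $a\|y\|_\infty\le Cag\le C$.

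Rewrite (4.2) and its derivative as

$$y+G*y=-gH_1*w,\qquad \dot y=-g\big(u(t)-u(t-1)\big)-G'*y. \tag{B.1}$$

Since $\dot u^2=u\ddot u-u^2\ddot y$, we have
$$\dot u^2=u\ddot u+u^2\big(g(\dot u(t)-\dot u(t-1))+G''*y\big).$$
Let $-Q=\inf\dot u$, and choose times along which $\dot u\to-Q$ and $\ddot u\to0$. This gives

$$Q^2\le Ca\|y\|_\infty\|u\|_\infty^2. \tag{B.2}$$

In particular $\dot u\ge-C\|u\|_\infty$. Together with $S\le3$, this forces $\|u\|_\infty\le C$.

Now let $\kappa\ge\kappa_0$, so that $g\asymp1/a$. Where $u\le1/g$, equation (B.1) gives $\dot y\ge-C$. Such a stretch lasts less than one time unit, since otherwise (B.1) would give $y\ge g-C>0$ in it. Thus $\|y\|_\infty\le C\log g$.

By (B.2), $Q\le C\sqrt{a\log g}$. Finally $\|w\|_\infty\le Q+\|H_1*w\|_\infty$, and the last term is at most $C(\log g)/g$ by (B.1). ∎

*Proof of Theorem 4.1.* Let $\mu$ be the spectral measure of $w$, defined by $\mathbb Ew(t)w(0)=\int e^{i\omega t}\mu(d\omega)$. Transforms are evaluated at $i\omega$. Since $w\dot y$ is the derivative of $e^y-y$, it has mean zero. Therefore

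$$\int D\,d\mu=0,\qquad D:=g^2\operatorname{Re}(i\omega H)=-g\omega\operatorname{Im}X. \tag{B.3}$$

Using $\operatorname{Re}(i\omega H_1)=\omega^2|H_1|^2/2$, we can write $D$ in two further ways:

$$D=g^2\Big(\frac{\omega^2}2|H_1|^2+\omega\operatorname{Im}(H_1F)\Big)=\frac{\omega^2}2|1-X|^2|1+G|^2-g\omega\operatorname{Im}\big((1-X)G\big). \tag{B.4}$$

*Step 1: small gains.* By (B.3), (B.4) and the Cauchy–Schwarz inequality, $\int\omega^2|H_1|^2d\mu\le Ca^2\mathbb Ew^2$. Also $-\operatorname{Re}H\le C|\omega H_1|$, because $\operatorname{Re}H>0$ for $|\omega|\le1$. By Lemma B.1,
$$\mathbb Ew^2\le C\,\mathbb Ewy=-Cg\int\operatorname{Re}H\,d\mu\le C\kappa\,\mathbb Ew^2.$$
This proves the theorem for $\kappa$ below a constant $\kappa_0$. From now on $\kappa\ge\kappa_0$.

Put $r=w-y=X*w$ and $m_4=\mathbb Ew^4$. Since $|w|\le\epsilon$, we have $r=w^2/2+O(|w|^3)$. Hence

$$\int|X|^2d\mu\le m_4,\qquad \int\operatorname{Re}X\,d\mu=\tfrac12\mathbb Ew^3+O(m_4). \tag{B.5}$$

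*Step 2: a pointwise inequality.* Let $\omega=\omega_k+t/g$, with $k$ fixed and $t$ bounded. Then

$$X=1+t/\omega_k+O(a),\qquad D=\tfrac12t(t+\kappa\beta_k\omega_k)+O(a), \tag{B.6}$$

and the same error bounds hold for two derivatives in $t$.

For regular $\theta$, let $\hat\omega=\omega_{k_*}(1-1/g)+O(a^2)$ be the resulting zero of $\operatorname{Re}X$, and let $I=\{\omega:||\omega|-\hat\omega|\le1/g\}$. By (B.3), $D(\hat\omega)$ vanishes only if $X(i\hat\omega)=0$. It is positive at $\kappa_0$ by (B.6). So Proposition 4.2 gives $D(\hat\omega)\ge0$ for all $g\le g_c$.

Let $\alpha=O(1)$ be the ratio of the derivatives of $D$ and $\operatorname{Re}X$ at $\hat\omega$. For $\theta=1/2$, take $I=\emptyset$ and $\alpha=0$. We claim that

$$D-\alpha\operatorname{Re}X+C|X|^2\ge c\,\mathbf 1\{\omega\notin I\}. \tag{B.7}$$

On $I$, this is Taylor's formula. Off $I$, note that $|g\omega G|\le C$, and fix a small $\delta_0$. There are three cases.

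- If $|X|>\delta_0$, then (B.4) gives $D\ge-C(1+|X|)$. A large constant in (B.7) suffices.
- If $|X|\le\delta_0$ and $|\omega|$ is large, then (B.4) gives $D\ge\omega^2/8-C$.
- If $|X|\le\delta_0$ and $\omega$ is bounded, then $|H_1|\le C/g$, so (B.6) applies to $|\omega|$ for some $k$. We have $k\ne k_*$ because $\omega\notin I$. Then $D=\frac12\omega_k^2(1-\kappa\beta_k)+O(\delta_0+a)$, which is bounded below by a positive constant.

This proves (B.7). Let $V=\mu(\mathbb R\setminus I)$. Integrating (B.7) and using (B.3) and (B.5),

$$V\le C\big(m_4+|\alpha\,\mathbb Ew^3|\big). \tag{B.8}$$

For $\theta=1/2$ this reads $\mathbb Ew^2\le C\epsilon^2\mathbb Ew^2$, so $w=0$. Assume now that $\theta$ is regular.

*Step 3: the spectrum concentrates on $I$.* Fix a smooth $\psi$ with $0\le\psi\le1$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. For $0<\delta\le1$, let $Z_\delta$ be $w$ filtered by the multiplier $\psi(g(\omega-\hat\omega)/\delta)$, and put $w_\delta=Z_\delta+\bar Z_\delta$. The kernels of these filters have $L^1$ norm independent of $g$ and $\delta$.

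The spectra of $w_1$ and $w_1^2$ are disjoint, so $\mathbb Ew_1^3=0$. Also $\|w-w_1\|_2^2\le V$. Hence $|\mathbb Ew^3|\le C\sqrt{Vm_4}$, and (B.8) gives $V\le Cm_4$.

On $I$ we have $|X|\ge cg\,||\omega|-\hat\omega|$. So (B.5) gives $\|w-w_\delta\|_2\le C\sqrt{m_4}/\delta$, and therefore

$$\|w^2-w_\delta^2\|_2+\|r-w_\delta^2/2\|_2\le C\epsilon\sqrt{m_4}/\delta. \tag{B.9}$$

*Step 4: the second harmonic.* Let $\Pi$ be the spectral projection onto $|\omega-2\hat\omega|\le4\delta/g$. This band is disjoint from $I$. On it, (B.6) with $k=2k_*$ gives $|X|\le C(\delta+a)$. Thus
$$\|\Pi r\|_2\le C(\delta+a)\sqrt V\le C(\delta+a)\sqrt{m_4}.$$
On the other hand, $\Pi w_\delta^2=Z_\delta^2$ and $|Z_\delta|^2\ge w_\delta^2/4$. By (B.9),
$$\|\Pi r\|_2\ge\big(\tfrac18-C\epsilon/\delta\big)\sqrt{m_4}.$$
Take $\delta=\sqrt\epsilon$. For small $a$, these two bounds force $m_4=0$. ∎
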